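# Which Biased Decision Makers Can Be Steered, and at What Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much control a principal has over a time-inconsistent agent in a Markov decision process (MDP) when she may attach only one number to each state. We use the agent model of Yu and Ho [2022], with any discount function that decreases to zero. State rewards can cancel the agent's bias in every communicating MDP if and only if the delays at which the discount function drops have greatest common divisor 1. For hyperbolic agents, the principal gets the same control by merely retiming payments, at zero long-run cost. This yields an exact price for inducing any stationary deterministic policy, independent of the strength of the bias. Finally, one explicit index of the discount function determines the complexity of steering: there is an efficient approximation scheme when the index is at most 1, and the problem is PPAD-hard otherwise.

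## 1 Introduction

A principal controls the rewards of a sequential task, and a biased agent acts in it. Can she make him behave as she wishes, whatever his bias? What does it cost her, and can she find the right update efficiently?

Yu and Ho [2022] introduced this problem for general discount functions and proved its budgeted version NP-hard. Their reduction encodes a knapsack in the budget, so it does not tell us which biases are obstacles. Two parts of their paper call for such an understanding. Their human-subject study uses rewards that depend only on the state, with a budget meant to suffice for inducing optimal behavior. This presupposes that state rewards can undo a bias. Their conclusion asks whether restricting the permitted updates can protect the agent.

Unlimited payments for actions make steering trivial, so we consider two much weaker design spaces. With *points*, the agent collects a reward on entering a state, as on a game map. With *advances*, he receives a sum on entering a state and returns it on leaving. Advances ignore actions, have no memory, and sum to zero around every cycle. A regulator might therefore consider them harmless.

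Under exponential discounting, one finds the update by solving the Bellman equation for the reward. In general there is no single equation to invert. The agent evaluates a plan that he will not follow, and this plan changes with the update.

**Contributions.**

- We characterize exactly the biases that points can always cancel (Theorem 2). They include hyperbolic discounting. They exclude undiscounted limited lookahead, for which an unlimited budget may recover almost none of the optimal payoff.
- We show that advances steer every hyperbolic agent, and we determine the exact long-run price of inducing a policy (Theorem 3).
- We bound the size of the update independently of the numbers of states and actions (Theorem 4). The bound is logarithmic in the diameter for hyperbolic agents.
- We prove a complexity dichotomy over discount functions (Theorem 5). For advances and the discount $1/(1+kt)$, the threshold is exactly $k=1$.

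### 1.1 Related Work

Budgeted reward design for rational agents is studied by Zhang and Parkes [2008] and Ben-Porat et al. [2024]. For present-biased agents on acyclic task graphs [Kleinberg and Oren, 2014], finding cheap interventions is NP-hard [Tang et al., 2017; Albers and Kraft, 2019; Belova et al., 2026]. Our hardness result involves no budget, and it holds although a perfect design is guaranteed to exist.

Advances are undiscounted potential-based shaping [Ng et al., 1999]. Shaping and surrogate rewards are known to help short-sighted planners optimize their *own* objective [Sorg et al., 2011; Lieder et al., 2019; Tessler and Mannor, 2020]. We determine what else shaping can make them do, and what rewards on states alone can do. Skalse and Abate [2025] study the complementary question of which rewards non-exponential agents fail to distinguish.

With one action per state, the core of Theorem 2 is the Eneström–Kakeya theorem on zeros of polynomials with decreasing coefficients, including its gcd condition [Anderson et al., 1979]. We extend it to the nonlinear operator of a planning agent. The proofs borrow end components [de Alfaro, 1997] and the use of Wiener's lemma in renewal theory [Erdős et al., 1949]. The duality in Theorem 3 is in the spirit of Rochet [1987].

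## 2 Problem Setting

**Decision-making environment.** The MDP has finite state set $S$, finite action sets, transitions $P$, horizon $T$, agent reward $R$, and principal reward $R^p$. Payoffs and welfare are undiscounted sums. We fix an update and let $T$ grow.

The MDP is *communicating*: for some integer $\Delta\ge1$, any state can be reached from any other in expected time at most $\Delta$. We write $P_ay(s)=\sum_{s'}P(s'|s,a)y(s')$, use $\|\cdot\|$ for the maximum norm, and put $\operatorname{sp}y=\max y-\min y$. The span is a norm on $\mathbb R^S$ modulo constants.

**Biased agent model.** A discount function satisfies $1=d_0\ge d_1\ge\cdots$ and $d_t\to0$. Given the modified reward $r=R+c$ and $n$ further steps, the agent computes

$$V^n_{n+1}=0,\qquad V^n_t(s)=\max_a\big[d_t\,r(s,a)+P_aV^n_{t+1}(s)\big].$$

He plays a maximizer for $t=0$ and then plans afresh. Lookahead $\tau$ means $d_t=\gamma^t$ for $t\le\tau$ and $d_t=0$ afterwards. Hyperbolic discounting means $d_t=1/(1+kt)$.

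**Lemma 1.** *We have $\operatorname{sp}V^n_t\le2d_t\Delta\operatorname{sp}r$. As $n\to\infty$, $V_t^n$ converges modulo constants to a limit $V_t$, uniformly over bounded sets of rewards.*

**Design spaces of the principal.** The principal chooses $x\in\mathbb R^S$.

- *Points:* a move from $s$ to $s'$ pays $x(s')$. Set $e_t=d_t$ and $U_t=V_t$.
- *Advances:* the move pays $x(s')-x(s)$. Set $e_t=d_t-d_{t+1}$ and $U_t=V_t+d_tx$.

In both cases $c(s,a)$ is the expected payment. **We assume throughout that $e$ is non-increasing.** This is automatic for points. For advances it says that $d$ is convex. The *period* of $e$ is

$$\gcd\{t\ge1:e_{t-1}>e_t\}.$$

Call $W(x)=x+V_1$ the *perceived value*. By Lemma 1, for all large $n$ the agent plays only maximizers of

$$R(s,a)+P_aW(x)(s).\tag{1}$$

Let $B_ty(s)=\max_a[d_tR(s,a)+P_ay(s)]$. Modulo constants,

$$W(x)=e_0x+U_1,\qquad U_t=B_t(e_tx+U_{t+1}),\qquad \operatorname{sp}U_t\to0.\tag{2}$$

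## 3 Characterizations and Algorithms

All proofs are in Appendix A.

### 3.1 Which agents can be steered

**Theorem 2.** *For either design space, the following are equivalent.*

1. *The sequence $e$ has period 1.*
2. *In every communicating MDP, every $w\in\mathbb R^S$ equals $W(x)$ modulo constants for some $x$.*
3. *In every communicating MDP with $R^p(s,a)=\alpha R(s,a)+f(s)$ and $\alpha\ge0$, some $x$ gives the principal the payoff she could get by choosing all actions herself, up to a constant independent of $T$. This holds however ties are broken.*

*If the period is $p\ge2$, then for every $\delta\in(0,1)$ there is such an instance with $p$ states whose optimum is $1/p$ per step, while every $x$ yields at most $2\delta$ per step in the long run. For points, we can take $R^p=R$.*

**Discussion.** The case $R^p=R$ is debiasing. Points can debias every agent with $d_1<1$. Undiscounted lookahead $\tau\ge1$ has period $\tau+1$, so it cannot always be corrected by points.

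For hyperbolic agents, $d_t-d_{t+1}$ is strictly decreasing, so the theorem applies to advances. Suppose $R$ depends only on the state, and take $R^p=-R$. The principal then drives the agent to the lowest long-run reward of any policy. Her net payment on every trajectory is at most $\operatorname{sp}x$. Thus requiring updates to be action-blind, memoryless and budget-neutral does not protect him.

### 3.2 The cost of steering

A *flow* is a distribution $\nu$ on state-action pairs whose current-state and next-state marginals agree. An arbitrary modification $c(s,a)$ is *fair* if $\langle c,\nu\rangle\ge0$ for every flow. In other words, no behavior is charged money in the long run. We say that $c$ *induces* $\pi$ if $\pi(s)$ is the agent's unique choice at every $s$ for all large $n$.

**Theorem 3.** *Let $d$ be convex, with $(d_t-d_{t+1})_t$ of period 1. Let $\pi$ be a stationary deterministic policy and $\mu$ a flow supported on its actions. Then*

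$$\inf_{\substack{c\text{ fair}\\ c\text{ induces }\pi}}\langle c,\mu\rangle=\max_\nu\,\langle R,\nu\rangle-\langle R,\mu\rangle,$$

*where $\nu$ ranges over flows with the same state marginal as $\mu$.*

An agent who maximizes average reward must be compensated relative to his best flow overall. For the agents in Theorem 3, changing where they spend their time is free, however mild the bias.

We next bound the amounts that appear in the update. Let $\Lambda=\sum_{t<\Delta}d_t$.

**Theorem 4.** *Suppose $e$ has period 1. Suppose also that $e$ is summable, or that the design space is points and $d$ is positive and log-convex. There is a constant $K$, depending only on $d$ and the design space, such that in every communicating MDP and for every $x$,*

$$\operatorname{sp}x\le K\Lambda\big(\operatorname{sp}W(x)+\operatorname{sp}R\big).$$

For advances, $e$ is always summable. For summable $d$, the factor $K\Lambda$ is bounded independently of the MDP. For hyperbolic $d$, it is $O(1+\log\Delta)$ in both design spaces.

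### 3.3 The complexity of steering

The problem STEER takes a rational communicating MDP with $R^p=R+f(s)$, rewards in $[-1,1]$, and an accuracy $\varepsilon>0$. It asks for an $x$ under which the principal's long-run loss against her optimum is at most $\varepsilon$ per step. The discount function and design space are fixed.

Let $q$ be the least positive integer such that, for some $\lambda\in[0,1)$, we have $d_{t+q}=\lambda d_t$ for all $t\ge1$. Take $\lambda=0$ if $d_1=0$. If no such integer exists, set $q=\infty$ and $\lambda=0$. Define

$$\sigma=\begin{cases}\big(e_1+\dots+e_{q-1}+|e_q-\lambda e_0|\big)/e_0,&q<\infty,\\[2pt] \sum_{t\ge1}e_t/e_0,&q=\infty.\end{cases}$$

**Theorem 5.** *Suppose $e$ has period 1.*

*(a) Let $\sigma\le1$. Assume that $d_t$ is computable to $b$ bits in time $\mathrm{poly}(t,b)$ and that $d_t=O(t^{-a})$ for some $a>0$. Then STEER can be solved in time polynomial in the input size, $\Delta$ and $1/\varepsilon$.*

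*(b) Let $\sigma>1$. Then STEER is PPAD-hard, even when $\Delta$ and $1/\varepsilon$ are $O(|S|)$. For points, it remains hard when $R^p=R$.*

*Both parts hold for every tie-breaking rule.*

The table applies these results to standard models, with $\beta,\gamma\in(0,1)$ and $\tau\ge1$. Every entry showing a value of $\sigma$ has period 1.

| Agent | Points | Advances |
|---|---|---|
| Exponential | $\sigma=0$ | $\sigma=0$ |
| Quasi-hyperbolic, $d_t=\beta\gamma^t$ for $t\ge1$ | $\sigma=(1-\beta)\gamma$ | $\sigma=\frac{(1-\beta)\gamma}{1-\beta\gamma}$ |
| Hyperbolic | $\sigma=\infty$ | $\sigma=1/k$ |
| Discounted lookahead $\tau$ | $\sigma=\gamma+\dots+\gamma^\tau$ | covered only for $\gamma\le1/2$ |
| Undiscounted lookahead $\tau$ | not always steerable | not covered |

**Discussion.** The quasi-hyperbolic model is the usual substitute for the hyperbolic one. For design they differ sharply. Steering with points is always tractable under the first and PPAD-hard for every $k$ under the second.

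## 4 Conclusion

The period of $e$ decides whether state-based updates can always steer an agent, and the index $\sigma$ decides whether the update can be found efficiently. Our results concern long horizons and a known bias. They do not minimize the $\ell_1$ budget of Yu and Ho. Advances for non-convex discount functions remain unclassified.

## References

S. Albers and D. Kraft. Motivating time-inconsistent agents: A computational approach. *Theory of Computing Systems*, 2019.

N. Anderson, E. Saff, and R. Varga. On the Eneström–Kakeya theorem and its sharpness. *Linear Algebra and its Applications*, 1979.

T. Belova, Y. Dementiev, A. Ignatiev, and D. Sagunov. Structural approach to guiding a present-biased agent. arXiv:2601.07763, 2026.

O. Ben-Porat, Y. Mansour, M. Moshkovitz, and B. Taitler. Principal-agent reward shaping in MDPs. In *AAAI*, 2024.

L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford, 1997.

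A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In *FOCS*, 2022.

P. Erdős, W. Feller, and H. Pollard. A property of power series with positive coefficients. *Bulletin of the AMS*, 1949.

T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Mathematische Zeitschrift*, 1928.

J. Kleinberg and S. Oren. Time-inconsistent planning: A computational problem in behavioral economics. In *EC*, 2014.

F. Lieder, O. Chen, P. Krueger, and T. Griffiths. Cognitive prostheses for goal achievement. *Nature Human Behaviour*, 2019.

A. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations. In *ICML*, 1999.

M. Puterman. *Markov Decision Processes*. Wiley, 1994.

J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

H. Schaefer. Über die Methode der a priori-Schranken. *Mathematische Annalen*, 1955.

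J. Skalse and A. Abate. Partial identifiability in inverse reinforcement learning for agents with non-exponential discounting. In *AAAI*, 2025.

J. Sorg, S. Singh, and R. Lewis. Optimal rewards versus leaf-evaluation heuristics in planning agents. In *AAAI*, 2011.

P. Tang, Y. Teng, Z. Wang, S. Xiao, and Y. Xu. Computational issues in time-inconsistent planning. In *AAAI*, 2017.

C. Tessler and S. Mannor. Reward tweaking: Maximizing the total reward while planning for short horizons. Preprint, 2020.

G. Yu and C.-J. Ho. Environment design for biased decision makers. In *IJCAI*, 2022.

H. Zhang and D. Parkes. Value-based policy teaching with active indirect elicitation. In *AAAI*, 2008.

## A Omitted Proofs

### A.1 Proof of Lemma 1

In a communicating MDP, every reward $r$ has an optimal average reward $g$, its *gain*, and a function $h$ such that

$$\operatorname{gap}(s,a):=g+h(s)-r(s,a)-P_ah(s)\ge0,$$

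with equality for some action at each state [Puterman, 1994]. Summing this inequality along a fastest route between two states gives

$$\operatorname{sp}h\le\Delta(g-\min r)\le\Delta\operatorname{sp}r.\tag{3}$$

A *plan* $\omega$ is a possibly randomized, history-dependent policy. For weights $u_0\ge u_1\ge\cdots\to0$, let $J_n(s,\omega)=\mathbb E\sum_{t\le n}u_t\,(r(s_t,a_t)-g)$, where $s_0=s$. Summation by parts gives

$$J_n=u_0h(s)-\mathbb E\Big[\sum_{t<n}(u_t-u_{t+1})h(s_{t+1})+u_nh(s_{n+1})+\sum_{t\le n}u_t\operatorname{gap}(s_t,a_t)\Big].\tag{4}$$

**Lemma A1.** *(a) Every plan has $J_n\le u_0(h(s)-\min h)$. Every zero-gap plan has $J_n\ge u_0(h(s)-\max h)$.*

*(b) The limit $J=\lim J_n$ exists in $[-\infty,\infty)$. The maximum $\max_\omega J$ is attained and equals $\lim_n\max_\omega J_n$.*

*Proof.* Part (a) and the existence of $J$ follow from (4). Fix $s$, and take deterministic Markov maximizers $\omega_m$ of $J_m$ along a subsequence attaining $\limsup_m\max J_m$. By a diagonal argument, we may assume that each decision rule is eventually constant. Let $\omega$ be the limit plan. For fixed $n$ and large $m$, part (a) applied from time $n+1$ gives

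$$J_n(\omega)=J_n(\omega_m)\ge J_m(\omega_m)-u_{n+1}\operatorname{sp}h.$$

Hence $J(\omega)\ge\limsup\max J_m$. Also $\liminf\max J_m\ge J(\omega')$ for every plan $\omega'$. ∎

Part (a) with $u_i=d_{t+i}$, together with (3), gives the span bound in Lemma 1. Bellman backups are nonexpansive in span. So for $m>n\ge t$,

$$\operatorname{sp}(V_t^m-V_t^n)\le\operatorname{sp}V^m_{n+1}\le2d_{n+1}\Delta\operatorname{sp}r.$$

This proves Lemma 1. ∎

In particular, $U_1$ is continuous and positively homogeneous in the pair $(x,R)$. Unrolling (2) gives, modulo constants,

$$W(x)(s)=\lim_n\max_\omega\mathbb E\Big[\sum_{t\le n}e_tx(s_t)+\sum_{t<n}d_{t+1}R(s_t,a_t)\Big].\tag{5}$$

We write $F_e(x)$ for this expression when $R=0$.

### A.2 Proof of Theorem 2

The main step shows that replanning cannot make a nonconstant update invisible.

**Lemma A2.** *Let $e$ be any non-increasing sequence with limit 0 and period 1. If $F_e(x)$ is constant, then $x$ is constant.*

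*Proof.* Scale so that $e_0=1$. Shift $x$ so that the reward $r(s,a)=x(s)$ has gain 0. Let $N\ge1$ be an independent random time with $\Pr(N>t)=e_t$. By (4) and Lemma A1, $F_e(x)$ is represented by

$$F(s)=\max_\omega\Big\{h(s)-\mathbb E\Big[h(s_N)+\sum_{t<N}\operatorname{gap}(s_t,a_t)\Big]\Big\}.\tag{6}$$

This is at most 0 at a minimizer of $h$ and at least 0 at a maximizer. Since $F$ is constant, $F=0$.

Follow an optimal plan from $s$, and consider the identity

$$\sum_{t\le n+1}e_tx(s_t)-\sum_{t\le n}e_tx(s_{t+1})=x(s)-\sum_{t=1}^{n+1}\Pr(N=t)\,x(s_t).\tag{7}$$

The expectation of the first sum tends to $F(s)=0$. The second sum evaluates some plan from $s_1$, so its expectation has upper limit at most 0. Therefore $\mathbb Ex(s_N)\le x(s)$.

Define the *restart process* as follows. Start at a minimizer of $x$ and follow an optimal plan for $N$ steps. Then switch to an optimal plan for the current state, draw a fresh copy of $N$, and repeat. Almost surely:

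- Every restart occurs at a minimizer of $x$, by the inequality just proved.
- Only finitely many actions have positive gap. Indeed, (6) telescopes across restarts and bounds the expected total gap by $\operatorname{sp}h$.
- Each state-action pair used infinitely often is followed infinitely often by each of its possible successors.

Fix a trajectory with these properties, and let $C$ be the set of states it visits infinitely often. Let $Q$ be the Markov chain on $C$ that chooses uniformly among the actions used infinitely often. Then $Q$ is irreducible, it uses only zero-gap actions, and $C$ contains a minimizer of $x$.

Using $Q$ as the plan in (6) gives $h\le\mathbb E\,Q^Nh$ on $C$. Iterating gives $h\le\mathbb E\,Q^{N_1+\dots+N_j}h$ for independent copies of $N$. Since the period is 1, every large integer is a possible value of such a sum. Starting from a maximizer of $h$ on $C$, irreducibility now shows that $h$ is constant on $C$.

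Hence $x=h-Qh=0$ on $C$, and so $\min_Sx=0$. The uniformly random policy visits every state with positive frequency and has average reward at most 0. Thus $x=0$. ∎

**Statement 1 implies statement 2.** We use the theorem of Schaefer [1955]: a continuous self-map $\Psi$ of a finite-dimensional normed space has a fixed point if the solutions of $x=\theta\Psi(x)$, $\theta\in[0,1]$, form a bounded set. We apply it modulo constants to $\Psi(x)=(w-U_1(x,R))/e_0$.

Suppose there are solutions $(x_j,\theta_j)$ with $\operatorname{sp}x_j\to\infty$. Divide by $\operatorname{sp}x_j$ and pass to a convergent subsequence. Continuity and homogeneity give $y$ and $\theta$ with

$$\operatorname{sp}y=1,\qquad e_0y+\theta U_1(y,0)=0.$$

So $F_{e'}(y)$ is constant for $e'=(e_0,\theta e_1,\theta e_2,\dots)$. This sequence has period 1, by hypothesis if $\theta=1$ and because $e'_0>e'_1$ otherwise. This contradicts Lemma A2. Hence $\Psi$ has a fixed point, which satisfies $W(x)=w$.

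**Statement 2 implies statement 3.** Take $g$ and $h$ for the reward $R^p$. If $\alpha>0$, let $w=h/\alpha$. If $\alpha=0$, let $w$ be a sufficiently large multiple of $h$. When $W(x)=w$, every maximizer of (1) has zero gap for $R^p$. The agent therefore uses zero-gap actions in all but a bounded number of final steps. The principal's payoff is at least $Tg-O(1)$, and no policy earns more than $Tg+O(1)$.

**Period $p\ge2$.** Take states $0,\dots,p-1$. Each state $i\ge1$ has one action, with reward 0, leading to $i+1\bmod p$. State 0 has two actions:

- *Work* has reward $-1$ and leads to state 1.
- *Wait* has reward 0, leads to state 1 with probability $\delta$, and otherwise stays at 0.

Fix any $x$, shifted so that $x(0)=0$. Choose additive constants so that the recursion in (2) holds exactly. Put

$$A_t=e_tx(1)+U_{t+1}(1)=\sum_{i=1}^{p-1}e_{t+i-1}x(i)+U_{t+p}(0),\qquad Z_t=A_t-U_{t+1}(0).$$

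Then $Z_t\to0$, and $U_t(0)-U_{t+1}(0)=\max(Z_t-d_t,\ \delta Z_t)$.

If $p$ divides $t$, then $e_t=\dots=e_{t+p-1}$. Therefore $A_t-A_{t+1}=U_{t+p}(0)-U_{t+p+1}(0)$. Since $U_{t+1}(0)\ge A_{t+1}-d_t$, we obtain

$$Z_t\le d_t+\max(Z_{t+p}-d_{t+p},\ \delta Z_{t+p}).$$

With $y_j=Z_{jp}-d_{jp}/(1-\delta)$, this reads

$$\max(y_{j+1},\delta y_{j+1})\ge y_j+\tfrac{\delta}{1-\delta}\,(d_{jp}-d_{(j+1)p}).$$

If $y_0\ge0$, induction gives $y_j\ge\frac\delta{1-\delta}(1-d_{jp})$, contradicting $y_j\to0$. So $y_0<0$, which says that waiting is strictly better in (1).

Pay the principal 1 in state 1. She receives at most $\delta$ per step in the long run, against an optimum of $1/p$. Thus statement 3 fails.

For points, we may instead give both parties the reward $R$ plus 2 on entering state 1. The extra reward can be absorbed into $x$, so the agent still waits. The payoff is at most $2\delta$, against $1/p$. ∎

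### A.3 Proof of Theorem 3

Let $m$ be the state marginal of $\mu$. If $c$ induces $\pi$, then $\pi$ maximizes $R+c+PV_1$ at every state. Every flow $\nu$ with marginal $m$ satisfies $\langle PV_1,\nu\rangle=\langle V_1,m\rangle$. For fair $c$, it follows that

$$\langle R+c,\mu\rangle\ge\langle R+c,\nu\rangle\ge\langle R,\nu\rangle.$$

This proves the lower bound.

For the upper bound, dualize the constraint that the next-state marginal equals $m$. Linear programming duality gives

$$\max_\nu\langle R,\nu\rangle-\langle R,\mu\rangle=\min_w\langle B_0w-w,m\rangle-\langle R,\mu\rangle=\min_w\langle B_0w-R-Pw,\mu\rangle.$$

Take a minimizing $w$. Put the nonnegative bonus $b=B_0w-R-Pw+\varepsilon$ on the actions of $\pi$, and no bonus elsewhere. Then $\pi$ uniquely maximizes $R+b+Pw$.

Theorem 2, applied to $R+b$, supplies an advance with perceived value $w$. An advance has mean zero under every flow. So the bonus and the advance together are fair, induce $\pi$, and cost $\varepsilon$ more than the claimed value. ∎

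### A.4 Proof of Theorem 4

**Summable $e$ with $R=0$.** Scale so that $e_0=1$, and let $D=\sum e_t=\mathbb EN$. Now $F_e(x)$ is defined without any additive ambiguity. We show that $\|x\|\le K_0\|F_e(x)\|$, with $K_0$ depending only on $e$. Shifting $x$ to center $F_e(x)$ then gives $\operatorname{sp}x\le K_0\operatorname{sp}F_e(x)$.

Let $\varepsilon=\|F_e(x)\|$ and $m=\max(0,-\min x)$. Since $F_e(x)\ge x-(D-1)m$, we have

$$\|x\|\le\varepsilon+Dm.\tag{8}$$

We may assume $m>0$. Run the restart process, with restart times $0=T_0<T_1<\cdots$. Identity (7) now gives $\mathbb Ex(s_N)\le x(s)+2\varepsilon$, so

$$\mathbb E[x(s_{T_j})+m]\le2j\varepsilon.\tag{9}$$

For $z\in(0,1)$, write $\mathcal A[y_t]=(1-z)\sum_tz^t\,\mathbb Ey_t$. Shifting a sequence by $i$ steps changes this average by at most $2(1-z^i)\sup|y_t|$. Below, $o(1)$ depends only on $e$ and $z$, and it tends to 0 as $z\to1$.

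The expected $z$-discounted sum of $x$ between consecutive restarts is at least $-\varepsilon-\|x\|\sum_te_t(1-z^t)$. Since $T_j\ge j$,

$$\mathcal A[x(s_t)]\ge-\varepsilon-o(1)\|x\|.$$

Let $Y_t=\mathbb E[\sum_ie_ix(s_{t+i})\mid\mathcal F_t]$, where $\mathcal F_t$ is the history up to time $t$. This is the value of some plan, so $Y_t\le\varepsilon$ and $|Y_t|\le2\varepsilon-Y_t$. The shift estimate gives

$$\mathcal A[|Y_t|]\le(D+2)\varepsilon+o(1)\|x\|.$$

The series $\sum e_tv^t=(1-\mathbb Ev^N)/(1-v)$ has no zero in the closed unit disc, because the period is 1 and its value at 1 is $D$. By Wiener's lemma, its reciprocal has absolutely summable coefficients $b_i$. Thus $x(s_t)=\sum_ib_i\,\mathbb E[Y_{t+i}\mid\mathcal F_t]$. Using the shift estimate again,

$$\mathcal A[|x(s_t)|]\le\|b\|_1(D+2)\varepsilon+o(1)\|x\|.\tag{10}$$

For a lower bound, keep only the restart times. Use (9), the inequality $|x|\ge m-(x+m)$, and Jensen's inequality $\mathbb Ez^{T_j}\ge z^{jD}$. These give

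$$\mathcal A[|x(s_t)|]\ge(1-z)\sum_j\big(mz^{jD}-2j\varepsilon z^j\big)\ge\frac mD-\frac{2\varepsilon}{1-z}.\tag{11}$$

Fix $z$ so that the $o(1)$ in (10) is at most $1/(2D^2)$. Then (8), (10) and (11) give $\|x\|\le K_0\varepsilon$.

**Summable $e$ with general $R$.** Shift $R$ to have gain 0, so that $\|R\|\le\operatorname{sp}R$. Consider a finite sum $\mathbb E\sum_td_{i+t}R(s_t,a_t)$ with $i\ge1$. Bound its first $\Delta$ terms directly and the rest by Lemma A1(a), using (3) and $\Delta d_\Delta\le\Lambda$. The sum is at most $2\Lambda\operatorname{sp}R$ for every plan, and at least $-2\Lambda\operatorname{sp}R$ for a zero-gap plan.

The first estimate bounds (5) from above. For a lower bound, follow a plan optimal for $F_e(x)$ for $L$ steps, and then a zero-gap plan for $R$. Together these give

$$\operatorname{sp}F_e(x)\le\operatorname{sp}W(x)+(L+4\Lambda)\operatorname{sp}R+\operatorname{sp}x\sum_{t>L}e_t.$$

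Choosing $L$ with $K_0\sum_{t>L}e_t\le1/2$ proves the bound.

**Points with non-summable log-convex $d$.** By Kaluza [1928], $1/\sum d_tv^t=1-\sum_{j\ge1}f_jv^j$ with all $f_j\ge0$. Hence $d_{t+1}=\sum_{j\le t}f_{j+1}d_{t-j}$, and non-summability gives $\sum f_j=1$.

Shift $R$ so that $\min R=0$, and shift $x$ so that $r=R+Px$ has gain 0. By Lemma A1(b), the $V^n_t$ converge without normalization. The convolution identity gives $V_1^n\le\sum_{j<n}f_{j+1}\max V_0^{n-1-j}$. Since $V_0=B_0W$, in the limit

$$V_1\le\max V_0\le\max W+\operatorname{sp}R.$$

Put $M=\operatorname{sp}W+\operatorname{sp}R$. Then $x=W-V_1\ge-M$, so $r\ge-M$ and $\operatorname{sp}h\le\Delta M$ by (3). Splitting a zero-gap plan after $\Delta$ steps gives $V_1\ge-2\Lambda M$. Finally, $\min W\le\min V_0\le0$ by Lemma A1(a). Therefore $x\le M+2\Lambda M$, and $\operatorname{sp}x\le4\Lambda M$. ∎

### A.5 Proof of Theorem 5(a)

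Compute the function $h$ for $R^p$ by linear programming, and set $w=h$. If $\operatorname{sp}(W(x)-w)\le\varepsilon$, every maximizer of (1) has gap at most $\varepsilon$ for $R^p$. It suffices to find such an $x$. We work modulo constants.

If $q=\infty$, let $\Psi(x)=(w-U_1(x))/e_0$. If $q<\infty$, then $U_{q+1}=\lambda U_1$. So $U_1$ is the fixed point of the $\lambda$-contraction

$$\Phi_x(y)=B_1\big(e_1x+B_2(e_2x+\cdots+B_q(e_qx+\lambda y))\big).$$

In this case let $\Psi(x)=(w-\Phi_x(w-e_0x))/e_0$. In both cases $\Psi$ is $\sigma$-Lipschitz, every solution of $W(x)=w$ is a fixed point, and

$$\operatorname{sp}(W(x)-w)\le\frac{e_0}{1-\lambda}\operatorname{sp}(x-\Psi(x)).$$

By Theorems 2 and 4, there is a fixed point $x^*$ with $\operatorname{sp}x^*\le M=O(\Delta^2)$. For $\xi\le1/2$, the contraction $(1-\xi)\Psi$ has a fixed point $x_\xi$, and

$$\operatorname{sp}(x_\xi-x^*)\le(1-\xi)\operatorname{sp}(x_\xi-x^*)+\xi M.$$

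Hence $\operatorname{sp}x_\xi\le2M$ and $\operatorname{sp}(x_\xi-\Psi(x_\xi))\le4\xi M$.

Take $\xi$ to be a small constant times $\varepsilon/M$. Starting from 0, iterate $x\leftarrow(1-\xi)\Psi(x)$ for $O(\xi^{-1}\log(M/\varepsilon))$ rounds. It suffices to evaluate $\Psi$ to within a small constant times $\xi\varepsilon$. By Lemma 1 and the decay of $d$, backward induction of polynomial depth achieves this. ∎

### A.6 Proof of Theorem 5(b)

We reduce from PURE-CIRCUIT, which is PPAD-complete [Deligkas et al., 2022]. Each node is the output of exactly one gate, and the task is to assign values in $\{0,1,\bot\}$ satisfying all gates:

- A NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs copy it.

The idea is to make the agent plan to move once and then stay. The value of $x$ at his destination then enters his evaluation with total weight above 1, which lets us amplify signals.

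**Constants.** Rescale $x$ and $e$ so that $e_0=1$, which leaves (2) unchanged. Since $\sigma>1$, we have $q\ge2$ and $d_1>0$. Let $\eta\in(0,1)$ be rational, put $\bar\eta=1-\eta$, and let $L=q$ if $q$ is finite.

- *Case I:* $q=\infty$ or $e_q\ge\lambda$. Put $G=\sum_{t=1}^L\bar\eta^te_t-\bar\eta^L\lambda$ and $G'=0$.
- *Case II:* $e_q<\lambda$. Put $G=\sum_{t=1}^{q-1}\bar\eta^te_t$ and $G'=\bar\eta^q(\lambda-e_q)<1$.

Choose $\eta$ small, and $L$ large if $q=\infty$, so that $G+G'>1$. Set

$$H=\frac{G}{1-G'}>1,\qquad\zeta=\frac{\min(H-1,1)}{16},\qquad\varphi(y)=\max(Hy,\ Gy-G').$$

If $q=\infty$, increase $L$ until $3\bar\eta^L/\eta^2\le\zeta/2$. This is possible because $\zeta$ does not decrease with $L$. The function $\varphi$ is increasing and equals $Hy$ for $y\ge-1/H$. So it preserves signs, and $|\varphi(y)|\ge\min(1,H|y|)$.

**A network of units.** A *unit* $s$ has a set $I(s)$ of one or two input units and an offset $\theta_s\in\{0,\pm\frac14\}$. It imposes the constraint

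$$\Big|x(s)-\min\Big(1,\ \theta_s-\max_{u\in I(s)}\varphi(x(u))\Big)\Big|\le\zeta.\tag{12}$$

An *inverter* has one input and offset 0. If its input has magnitude at least $a\in[\frac18,\frac12]$, its output has the opposite sign and magnitude at least $a+\zeta$. A sequence of at least $1/\zeta$ inverters therefore raises any magnitude of at least $\frac18$ to at least $\frac12+\zeta$.

Fix any threshold $\vartheta\in[\frac12,\frac12+\zeta]$. Decode $x\ge\vartheta$ as 1, $x\le-\vartheta$ as 0, and other values as $\bot$.

A NOR gate is a two-input unit with offset 0, followed by such a sequence of even length. A PURIFY gate consists of two units with offsets $\pm\frac14$, each followed by such a sequence of odd length. For any input, one of these two units has magnitude at least $\frac18$. For an input of magnitude at least $\frac12$, both do, with sign opposite to the input. Thus any solution of (12) solves the circuit.

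**Making the plan depend on depth.** For $j,t\in\{1,\dots,L\}$, write $j\sim t$ if the tails $(d_{j+i})_{i\ge0}$ and $(d_{t+i})_{i\ge0}$ are proportional. By the definition of $q$, these tails are nonzero, and $1\not\sim t$ for $t\ge2$.

In Case II we also have $t\not\sim q$ for $t<q$. Otherwise, shifting both tails by $q+1-t$ and dividing by $\lambda>0$ would give $1\sim q+1-t$.

Choose $\ell\ge1$ so that the windows $\mathbf d_t=(d_t,\dots,d_{t+\ell})$, $t\le L$, are proportional only when the tails are. Let $y_j\in\mathbb Q^{\ell+1}$ approximate a large common multiple of $\mathbf d_j/\|\mathbf d_j\|_2$, with $y_j=y_t$ when $j\sim t$. For all $t\ge1$, put

$$\Gamma_{tj}=\max_i\langle y_i,\mathbf d_t\rangle-\langle y_j,\mathbf d_t\rangle.$$

By Cauchy–Schwarz, we can arrange that for $t\le L$,

$$\Gamma_{tj}=0\ \text{ if }j\sim t,\qquad\Gamma_{tj}\ge20/\eta^2\ \text{ otherwise}.\tag{13}$$

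From now on, $O(\cdot)$ may depend on the constants chosen so far. It does not depend on the circuit or on two small rational constants $\epsilon,\rho>0$, which we choose last.

**The MDP.** The *core* states are the units, a dummy state, and in Case II a twin $u'$ of every unit $u$. There are also a sink $o$, a hub $z$, and $L$ paths of $\ell$ single-action states leading to $o$. The $i$th state on path $j$ has reward $y_{j,i}/\eta$.

A core action has a type $j\le L$, a destination $u$, and a bonus $b$. Its reward is $y_{j,0}+b/d_1$, rounded to a rational within $\epsilon$. It leads to $u$ with probability $\bar\eta$, and to the start of path $j$ otherwise. The core actions are as follows.

- Every core state has one action of each type $j\ge2$, with bonus 0 and itself as destination. The one exception is in Case II, where type $q$ at a unit $u$ has destination $u'$.
- A unit $s$ has a type-1 action to each $u\in I(s)$ with bonus $-\theta_s$, and one to the dummy with bonus $-1$.
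- A twin $u'$ has the type-1 actions of an inverter with input $u$.
- The dummy has a type-1 action to itself with bonus 0.

The sink has reward 0. It moves to the hub with probability $\rho$ and otherwise stays.

Let $A_t=\sum_{i\ge t}\bar\eta^{\,i-t}\max_j\langle y_j,\mathbf d_i\rangle$. Define a rational target $w$ with $w(o)=w(z)=0$. On the core, $w$ is within $\epsilon$ of $A_1$. At a path state, it is within $\epsilon$ of $\sum_{i\ge0}d_{1+i}R(s_i)$, summed from that state to the end of the path.

Let $m\ge8$ be the number of states. The hub has an action $a^*$ with reward 0 and the uniform next-state distribution. For each $s\ne o$ and each sign, it also has an action with distribution $\text{uniform}\pm(\mathbf 1_s-\mathbf 1_o)/m$ and reward $(\mp w(s)-\epsilon)/m$.

Finally, let $R^p=R+f$ with $f=w-B_0w$. The MDP is communicating with $\Delta=O(m/\rho)$. Its rewards are $O(1)$ and can be scaled into $[-1,1]$. The construction uses finitely many rational constants depending on $d$, so it takes polynomial time.

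**Small loss determines the perceived value.** We have

$$R^p=w-Pw-(B_0w-R-Pw).$$

So the principal's gain is 0, and each hub action other than $a^*$ loses $\epsilon/m$. Every policy visits the hub with frequency $\Omega(\rho)$.

Let $x$ have long-run loss below a small constant times $\rho\epsilon/m$. Then $a^*$ must maximize (1) at the hub. Normalize $x(o)=0$ and $U_t(o)=0$ for all $t$. Comparing $a^*$ with the other hub actions gives

$$\|x+U_1-w\|\le\epsilon.\tag{14}$$

It remains to derive (12).

**Bounding $x$.** With this normalization, (2) becomes

$$U_t=B_t(e_tx+U_{t+1})-\kappa_t,\qquad\kappa_t=\rho\,\big(e_tx(z)+U_{t+1}(z)\big).$$

Every plan reaches $o$ in $O(1)$ expected steps. Unrolling until then gives $\sup_t\|U_t\|=O(1+\|x\|+\sup_t|\kappa_t|)$. For small $\rho$, it follows that $\kappa_t=O(\epsilon')$, where $\epsilon'=\epsilon+\rho(1+\|x\|)$.

Induction backwards along each path, using (14), gives $x=O(\epsilon')$ on the paths. On the core, put $Z_t=U_t-A_t$. This sequence is bounded, $Z_1=-x+O(\epsilon')$, and

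$$Z_t(s)=\max_{(j,u,b)}\Big[-\Gamma_{tj}+\frac{d_t}{d_1}b+\bar\eta\big(e_tx(u)+Z_{t+1}(u)\big)\Big]+O(\epsilon').\tag{15}$$

At the dummy, (15) gives $Z_1=x\sum_{t\ge1}\bar\eta^te_t+O(\epsilon')$. So $x$ and all $Z_t$ are $O(\epsilon')$ there. At every other core state, the action leading to the dummy gives $Z_1\ge-1-O(\epsilon')$, and hence $x\le1+O(\epsilon')$.

Unrolling (15) now gives $Z_t\le2/\eta+O(\epsilon')$, so $|x|\le2/\eta+O(\epsilon')$ on the core. Unrolling along types with $\Gamma_{tj}=0$ then gives

$$|Z_t|\le3/\eta^2+O(\epsilon').$$

At the hub, $|x(z)|\le|U_1(z)|+\epsilon$, and

$$\sup_t|U_t(z)|\le O(1+\epsilon')+\tfrac2m\Big(|x(z)|+\sup_t|U_t(z)|\Big).$$

Altogether $\|x\|=O(1+\epsilon')$. For small $\rho$, this forces $\|x\|=O(1)$ and $\epsilon'=O(\epsilon+\rho)$.

**Recovering the network.** For small $\epsilon$ and $\rho$, the terms in the bracket of (15) other than $\Gamma_{tj}$ total at most $7/\eta^2$ in absolute value. By (13), a maximizer at depth $t\le L$ has type $j\sim t$. So depth 1 uses type 1, and each depth $t\in\{2,\dots,L\}$ uses the destination of type $t$.

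For a unit $u$, let $E(u)=\bar\eta\,(e_1x(u)+Z_2(u))$. If $q$ is finite, then $Z_{q+1}=\lambda Z_1=-\lambda x+O(\epsilon')$.

In Case I, unrolling gives

$$E(u)=\sum_{t=1}^L\bar\eta^te_t\,x(u)+\bar\eta^LZ_{L+1}(u)+O(\epsilon').$$

This is within $\zeta/2+O(\epsilon')$ of $Gx(u)=\varphi(x(u))$.

In Case II, unrolling gives $E(u)=Gx(u)-G'x(u')+O(\epsilon')$. The equation at the twin is

$$x(u')=\min\big(1,\ -Gx(u)+G'x(u')\big)+O(\epsilon').$$

The minimum is a contraction in $x(u')$, with fixed point $\min(1,-Hx(u))$. Substituting this value gives $E(u)=\varphi(x(u))+O(\epsilon')$.

In both cases, (15) at $t=1$ yields

$$x(s)=\min\Big(1,\ \theta_s-\max_{u\in I(s)}E(u)\Big)+O(\epsilon')$$

for every unit $s$. For sufficiently small constants $\epsilon$ and $\rho$, this is (12). The reduction is complete.

For points, we may instead give both parties the reward $R+Pf$. A design $x'$ in that instance produces the same behavior as $x'+f$ in the instance above, and the principal's total payoffs differ by $O(1)$. Hardness therefore also holds with aligned rewards. ∎
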